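\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath}

\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}\,}

\begin{document}

\title{An elementary proof of asymptotic normality for the variance estimator in critical branching processes with non-homogeneous immigration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
{\small \textbf{Abstract}}
\end{center}

\noindent A short proof is given of the theorem of Rahimov and Yanev on the asymptotic normality of the conditional least squares estimator of the offspring variance in a critical branching process with growing immigration. Replacing each generation size by the integer part of its mean reduces the estimation error to a sum of independent variables, to which Lindeberg's classical theorem applies.\newline

\noindent \textit{Key Words:} branching processes, immigration, offspring variance, least squares, Lindeberg's theorem.\newline

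\noindent \textit{MSC:}\ Primary 60J80; Secondary 62F12, 60F05.

\section{Introduction}

A cell population renewed from a pool of stem cells grows in two ways: its own cells divide, and new cells arrive at a rate that may change with time. Branching processes with non-homogeneous immigration are used to model such populations (Yakovlev and Yanev, 2006; Hyrien and Yanev, 2010). Their theory is reviewed by Rahimov (2021).

Let $X_{k,i}$ and $\xi_k$, $k,i\ge 1$, be mutually independent random variables with values in $\{0,1,2,\ldots\}$, the $X_{k,i}$ being identically distributed. With the $X_{k,i}$ as offspring numbers and the $\xi_k$ as numbers of immigrants, the generation sizes are
\begin{equation}\label{def}
Z_0=0,\qquad Z_k=\sum_{i=1}^{Z_{k-1}}X_{k,i}+\xi_k,\quad k\ge 1.
\end{equation}
The parameter of interest is $b^2:=\Var X_{1,1}$. Reproduction is assumed to satisfy
\begin{equation}\label{crit}
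\E X_{1,1}=1,\qquad \E X_{1,1}^4<\infty.
\end{equation}
The immigration moments $\alpha_k:=\E\xi_k$, $\beta_k^2:=\Var\xi_k$, and $\gamma_k^4:=\Var(\xi_k-\alpha_k)^2$ are assumed finite, with
\begin{equation}\label{rv}
\alpha_n=n^\alpha L_\alpha(n)\to\infty,\qquad \beta_n^2=n^\beta L_\beta(n),\qquad \gamma_n^4=n^\gamma L_\gamma(n),
\end{equation}
where $\alpha,\beta,\gamma\ge 0$ and the functions $L$ vary slowly. (We also allow $\beta_n^2$ or $\gamma_n^4$ to vanish identically; the corresponding terms below are then absent.) Limits are taken as $n\to\infty$ unless stated otherwise. One of the following two conditions is to hold:
\begin{equation}\label{growth}
\mbox{(i)}\ \ \frac{\beta_n^2}{n\alpha_n}\to 0;\qquad\qquad
\mbox{(ii)}\ \ \frac{\beta_n^2}{n\alpha_n^2}\to 0\ \ \mbox{and}\ \ \frac{n\alpha_n\beta_n^2}{\gamma_n^4}\to 0.
\end{equation}
Put $\widetilde\eta_k:=(\xi_k-\alpha_k)^2-\beta_k^2$ and
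\[
A_n:=\E Z_n=\sum_{k=1}^n\alpha_k,\qquad \tau_n^2:=\sum_{k=1}^n\gamma_k^4,\qquad H_n^2:=nA_n^2+\tau_n^2 .
\]
With $\chi$ denoting an indicator, the last assumption is the Lindeberg condition
\begin{equation}\label{lind}
\frac{1}{H_n^2}\sum_{k=1}^n\E\left(\widetilde\eta_k^2\,\chi(|\widetilde\eta_k|>\varepsilon H_n)\right)\to 0\quad\mbox{for every }\varepsilon>0.
\end{equation}
In the arXiv version of Rahimov and Yanev (2012), this condition is displayed with $1$ in place of $H_n$ and is used in the proof with $\tau_n$ in place of $H_n$. Either form implies Eq.~(\ref{lind}), because $H_n\to\infty$ and $H_n\ge\tau_n$.

Given the past, $M_k:=Z_k-Z_{k-1}-\alpha_k$ has mean zero and variance $b^2Z_{k-1}+\beta_k^2$. When $\alpha_k$ and $\beta_k^2$ are known, regressing $M_k^2-\beta_k^2$ on $Z_{k-1}$ gives the conditional least squares estimator
\begin{equation}\label{est}
\widehat{b_n^2}:=\frac{\sum_{k=1}^n(M_k^2-\beta_k^2)Z_{k-1}}{\sum_{k=1}^nZ_{k-1}^2}.
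\end{equation}
Its value is immaterial when the denominator vanishes, an event whose probability tends to zero by Lemma~1 below.

Winnicki (1991) developed the limit theory of such estimators for homogeneous immigration, and Ma (2009) treated nearly critical processes whose offspring variance tends to zero. For the present model, asymptotic normality is due to Rahimov and Yanev (2012), whose proof is the only earlier one we know. They combine a functional law of large numbers with a functional central limit theorem for martingales, checking its Lindeberg condition by Burkholder's inequality. They then pass to a stochastic integral by the theorem of Kurtz and Protter (1991), and find the variance by It\^o's formula and a double integral.

Our proof rests on one observation: generations depend on each other only through the number of parents, and this number is asymptotically deterministic. We therefore replace $Z_{k-1}$ by the integer part of its mean, both as a weight and as the number of offspring variables summed in generation $k$. The resulting terms are independent, and a second moment bound controls the cost of the replacement. Exchanging a random number of summands for a fixed one is an old device, going back to Anscombe (1952) and R\'enyi (1957); here it is applied to all generations at once. The argument needs no function space, martingale central limit theorem, or stochastic calculus.

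As in Rahimov and Yanev (2012), the limit
\begin{equation}\label{theta}
\theta:=\lim_{n\to\infty}\theta_n\in[0,1],\qquad\mbox{where}\quad \theta_n:=nA_n^2/H_n^2,
\end{equation}
is taken to exist. Convergence in distribution and in probability are written $\stackrel{d}{\to}$ and $\stackrel{P}{\to}$.

\medskip
\noindent{\bf Theorem 1 (Rahimov and Yanev)}\ Under Eq.~(\ref{crit})-(\ref{lind}) and (\ref{theta}),
\begin{equation}\label{claim}
(\theta_nn)^{1/2}\left(\widehat{b_n^2}-b^2\right)\stackrel{d}{\to}N\left(0,(2\alpha+3)^2v\right),
\end{equation}
where
\begin{equation}\label{v}
v:=\theta\,\frac{2b^4}{4\alpha+5}+(1-\theta)\,\frac{\gamma+1}{2\alpha+3+\gamma}.
\end{equation}

\medskip
\noindent{\bf Example 1 (Poisson immigration)}\ Assume Eq.~(\ref{crit}), and let $\xi_n$ be Poisson with regularly varying mean $\alpha_n\to\infty$. Then $\beta_n^2=\alpha_n$ and $\gamma_n^4=2\alpha_n^2+\alpha_n$, so Eq.~(\ref{rv}) and (\ref{growth})(i) hold, and $\tau_n^2=O(A_n^2)$. Hence $\theta=1$. Eq.~(\ref{lind}) is then automatic, since its left side is at most $1-\theta_n$. Thus $n^{1/2}(\widehat{b_n^2}-b^2)$ is asymptotically normal with variance $2b^4(2\alpha+3)^2/(4\alpha+5)$.

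\section{Preliminaries}

Besides Kolmogorov's maximal inequality for martingales, we use three textbook facts.

\begin{itemize}
\item[(K)] If $c_n\ge 0$ varies regularly with exponent $\rho\ge0$, then $\sum_{k=1}^nc_k\sim nc_n/(\rho+1)$ (Karamata's theorem; Bingham et al., 1987: Proposition 1.5.8).
\item[(U)] If non-negative integrable variables satisfy $\zeta_n\stackrel{d}{\to}\zeta$ and $\E\zeta_n\to\E\zeta<\infty$, then they are uniformly integrable (Billingsley, 1968: Theorem 5.4).
\item[(L)] Let $\{U_{n,j}\}_j$ be, for each $n$, a finite family of independent centered variables. If $\sum_j\E U_{n,j}^2\to v$ and $\sum_j\E(U_{n,j}^2\chi(|U_{n,j}|>\varepsilon))\to0$ for every $\varepsilon>0$, then $\sum_jU_{n,j}\stackrel{d}{\to}N(0,v)$ (Lindeberg's theorem; Billingsley, 1968: Theorem 7.2). For $v=0$ this is just Chebyshev's inequality.
\end{itemize}

Let $B_n^2:=\sum_{k=1}^n\beta_k^2$. By (K),
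\[
A_n\sim\frac{n\alpha_n}{\alpha+1},\qquad B_n^2\sim\frac{n\beta_n^2}{\beta+1},\qquad \tau_n^2\sim\frac{n\gamma_n^4}{\gamma+1}.
\]
Therefore Eq.~(\ref{rv}) and (\ref{growth}) give
\begin{equation}\label{small}
\frac{n}{A_n}\to0,\qquad \frac{B_n^2}{A_n^2}\to0,\qquad \frac{A_nB_n^2}{H_n^2}\to0.
\end{equation}
For the last limit, use $H_n^2\ge nA_n^2$ in case (i) and $H_n^2\ge\tau_n^2$ in case (ii).

The deterministic substitute for $Z_{k-1}$ is $a_k:=\lfloor A_{k-1}\rfloor$. Note that $0\le a_k\le A_n$ for $k\le n$, and that $a_n\sim A_n$ varies regularly with exponent $\alpha+1$. Let $\Im_k$ be the $\sigma$-algebra generated by all $X_{j,i}$ and $\xi_j$ with $j\le k$, $i\ge1$. The letter $C$ denotes constants that depend only on the offspring distribution.

The first lemma is a known law of large numbers (Rahimov, 2007; see Barczy and Bezd\'any, 2026, for more general results). We include its short proof.

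\medskip
\noindent{\bf Lemma 1}\ We have
\[
\Delta_n:=\frac1{A_n}\max_{1\le k\le n}|Z_{k-1}-a_k|\stackrel{P}{\to}0
\qquad\mbox{and}\qquad
\frac{1}{nA_n^2}\sum_{k=1}^nZ_{k-1}^2\stackrel{P}{\to}\frac1{2\alpha+3}.
\]

\noindent{\bf Proof.}\ The sequence $Z_k-A_k=M_1+\cdots+M_k$ is a martingale, and $\E M_k^2=b^2A_{k-1}+\beta_k^2$. For $\delta>0$, Kolmogorov's inequality and Eq.~(\ref{small}) give
\[
P\left(\max_{k\le n}|Z_k-A_k|>\delta A_n\right)\le\frac{b^2nA_n+B_n^2}{\delta^2A_n^2}\to0.
\]
As $|A_{k-1}-a_k|<1$, the first claim follows. The second follows from it, because $|Z_{k-1}^2-a_k^2|\le\Delta_n(2+\Delta_n)A_n^2$ for $k\le n$, and $\sum_{k=1}^na_k^2\sim nA_n^2/(2\alpha+3)$ by (K). \hfill$\Box$

\medskip
For integers $m\ge0$, define
\[
S_k(m):=\sum_{i=1}^m(X_{k,i}-1),\qquad Q_k(m):=S_k(m)^2-b^2m.
\]
Since $\E S_k(m)^4=m\E(X_{1,1}-1)^4+3m(m-1)b^4$, the centered variable $Q_k(m)$ has variance
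\begin{equation}\label{q}
q(m):=2b^4m^2+\kappa m\le Cm^2,\qquad\mbox{where}\quad\kappa:=\E(X_{1,1}-1)^4-3b^4.
\end{equation}

\noindent{\bf Lemma 2}\ (i) For integers $z,a\ge0$, we have $\E(Q_k(z)-Q_k(a))^2\le C|z-a|(z+a)$.

(ii) As $x\to\infty$,
\[
\psi(x):=\sup_{m\ge1}\frac1{m^2}\E\left(Q_1(m)^2\chi(|Q_1(m)|>xm)\right)\to0.
\]

\noindent{\bf Proof.}\ (i) $Q_k(m)$ is a martingale in $m$, so the expectation equals $|q(z)-q(a)|$. Now apply Eq.~(\ref{q}).

(ii) Let $G$ be standard normal. By the central limit theorem, $Q_1(m)^2/m^2\stackrel{d}{\to}b^4(G^2-1)^2$ as $m\to\infty$. The means $q(m)/m^2$ tend to $2b^4$, which is the mean of the limit. The claim follows from (U). \hfill$\Box$

\medskip
Write $\widetilde\xi_k:=\xi_k-\alpha_k$. Squaring $M_k=S_k(Z_{k-1})+\widetilde\xi_k$ gives, in a regrouped form, the expansion of the regression error used by Rahimov and Yanev (2012):
\begin{equation}\label{V}
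V_k:=M_k^2-b^2Z_{k-1}-\beta_k^2=Q_k(Z_{k-1})+\widetilde\eta_k+2\widetilde\xi_kS_k(Z_{k-1}).
\end{equation}
We compare $V_k$ with
\[
W_k:=Q_k(a_k)+\widetilde\eta_k .
\]
This is defined even when $a_k>Z_{k-1}$, since $X_{k,i}$ is given for every $i\ge1$.

\medskip
\noindent{\bf Proposition 1}\ Under the assumptions of Theorem 1,
\[
\frac1{A_nH_n}\sum_{k=1}^na_kW_k\stackrel{d}{\to}N(0,v).
\]

\noindent{\bf Proof.}\ We apply (L) to the $2n$ independent centered variables
\[
\frac{a_kQ_k(a_k)}{A_nH_n},\qquad\frac{a_k\widetilde\eta_k}{A_nH_n},\qquad 1\le k\le n.
\]
The sum of their variances is
\[
\frac{\theta_n}{nA_n^4}\sum_{k=1}^n\left(2b^4a_k^4+\kappa a_k^3\right)+\frac{1-\theta_n}{A_n^2\tau_n^2}\sum_{k=1}^na_k^2\gamma_k^4.
\]
It tends to $v$, because $\sum_{k=1}^na_k^3\le nA_n^3$ and, by (K),
\[
\sum_{k=1}^na_k^4\sim\frac{nA_n^4}{4\alpha+5},\qquad
\sum_{k=1}^na_k^2\gamma_k^4\sim\frac{nA_n^2\gamma_n^4}{2\alpha+3+\gamma}\sim\frac{(\gamma+1)A_n^2\tau_n^2}{2\alpha+3+\gamma}.
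\]
Since $a_k\le A_n$, the Lindeberg condition for the variables containing $\widetilde\eta_k$ follows from Eq.~(\ref{lind}). For the others, use also $H_n\ge n^{1/2}A_n\ge n^{1/2}a_k$. Their Lindeberg sum is at most
\[
\frac1{nA_n^2}\sum_{k=1}^n\E\left(Q_k(a_k)^2\chi(|Q_k(a_k)|>\varepsilon n^{1/2}a_k)\right)\le\psi(\varepsilon n^{1/2}),
\]
which tends to zero by Lemma 2(ii). \hfill$\Box$

\medskip
\noindent{\bf Proposition 2}\ Under Eq.~(\ref{crit})-(\ref{growth}),
\[
R_n:=\frac1{A_nH_n}\sum_{k=1}^n\left(Z_{k-1}V_k-a_kW_k\right)\stackrel{P}{\to}0.
\]

\noindent{\bf Proof.}\ By Eq.~(\ref{V}), the $k$th summand equals $D_k(Z_{k-1})$, where
\[
D_k(z):=z\left(Q_k(z)-Q_k(a_k)\right)+(z-a_k)W_k+2z\widetilde\xi_kS_k(z).
\]
For each fixed integer $z\ge0$, this variable is centered and independent of $\Im_{k-1}$.

Fix $0<\delta<1$. If $k\le n$ and $|z-a_k|\le\delta A_n$, then $z\le2A_n$. By Lemma 2(i), Eq.~(\ref{q}), and independence, the three terms of $D_k(z)$ then have second moments at most
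\[
C\delta A_n^4,\qquad \delta^2A_n^2(CA_n^2+\gamma_k^4),\qquad CA_n^3\beta_k^2,
\]
respectively. Hence
\begin{equation}\label{key}
\E D_k(z)^2\le CA_n^2\left(\delta(A_n^2+\gamma_k^4)+A_n\beta_k^2\right).
\end{equation}
On the event $\{\Delta_n\le\delta\}$, $R_n$ coincides with
\[
R_n':=\frac1{A_nH_n}\sum_{k=1}^nD_k(Z_{k-1})\,\chi(|Z_{k-1}-a_k|\le\delta A_n).
\]
Because $Z_{k-1}$ is $\Im_{k-1}$-measurable, these summands are martingale differences, and their second moments obey the bound in Eq.~(\ref{key}). By orthogonality, $\E(R_n')^2\le C(\delta+A_nB_n^2/H_n^2)$. Thus, for $\varepsilon>0$,
\[
P(|R_n|>\varepsilon)\le P(\Delta_n>\delta)+\frac{C}{\varepsilon^2}\left(\delta+\frac{A_nB_n^2}{H_n^2}\right).
\]
Let $n\to\infty$, using Lemma 1 and Eq.~(\ref{small}), and then let $\delta\to0$. \hfill$\Box$

\section{Proof of Theorem 1}

Since $(\theta_nn)^{1/2}=nA_n/H_n$, Eq.~(\ref{est}) and (\ref{V}) give
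\[
(\theta_nn)^{1/2}\left(\widehat{b_n^2}-b^2\right)
=\frac{(A_nH_n)^{-1}\sum_{k=1}^nZ_{k-1}V_k}{(nA_n^2)^{-1}\sum_{k=1}^nZ_{k-1}^2}.
\]
By Propositions 1 and 2, the numerator converges in distribution to $N(0,v)$. By Lemma 1, the denominator converges in probability to $1/(2\alpha+3)$. Slutsky's theorem now yields Eq.~(\ref{claim}). \hfill$\Box$

\section{Conclusion}

Besides the limit law, the proof gives the representation
\[
\widehat{b_n^2}-b^2=\frac{2\alpha+3}{nA_n^2}\left(\sum_{k=1}^na_kQ_k(a_k)+\sum_{k=1}^na_k\widetilde\eta_k\right)+o_P\left((\theta_nn)^{-1/2}\right),
\]
in which all $2n$ summands are independent. The first sum involves only the offspring variables and the second only the immigration variables. They account for the two terms of the variance in Eq.~(\ref{v}).

\vspace{0.3cm}
\noindent{\bf REFERENCES}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}

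\item Anscombe, F.J. (1952). Large-sample theory of sequential estimation. {\it Proceedings of the Cambridge Philosophical Society, 48}: 600-607.

\item Barczy, M. and Bezd\'any, D. (2026). Functional limit theorems for Galton-Watson processes with inhomogeneous immigration towards a deterministic limit function. arXiv:2610.39771.

\item Billingsley, P. (1968). {\it Convergence of Probability Measures.} New York: John Wiley.

\item Bingham, N.H., Goldie, C.M., and Teugels, J.L. (1987). {\it Regular Variation.} Cambridge: Cambridge University Press.

\item Hyrien, O. and Yanev, N.M. (2010). Modelling cell kinetics using branching processes with nonhomogeneous Poisson immigration. {\it Proceedings of the Bulgarian Academy of Sciences, 63}(10): 1405-1414.

\item Kurtz, T.G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. {\it Annals of Probability, 19}(3): 1035-1070.

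\item Ma, C. (2009). A fluctuation limit theorem of branching processes with immigration and statistical applications. arXiv:0906.2586.

\item Rahimov, I. (2007). Functional limit theorems for critical processes with immigration. {\it Advances in Applied Probability, 39}: 1054-1069.

\item Rahimov, I. (2021). Homogeneous branching processes with non-homogeneous immigration. {\it Stochastics and Quality Control, 36}(2): 165-183.

\item Rahimov, I. and Yanev, G.P. (2012). Variance estimators in critical branching processes with non-homogeneous immigration. {\it Mathematical Population Studies, 19}(4): 188-199. arXiv:1205.0834.

\item R\'enyi, A. (1957). On the asymptotic distribution of the sum of a random number of independent random variables. {\it Acta Mathematica Academiae Scientiarum Hungaricae, 8}: 193-199.

\item Winnicki, J. (1991). Estimation of the variances in the branching process with immigration. {\it Probability Theory and Related Fields, 88}: 77-106.

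\item Yakovlev, A. and Yanev, N.M. (2006). Branching stochastic processes with immigration in analysis of renewing cell populations. {\it Mathematical Biosciences, 203}: 37-63.

\end{list}

\end{document}
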